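\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={7.0in,9.5in},centering]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{re}[thm]{Remark}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Markovian Switching to a High Mutation Rate Destroys Robust Bistability in Attractive Two-Type Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents on a network coordinate on one of two types and mutations are rare, both types may be stable over a whole interval of a parameter $b$ that favors one of them. We study attractive dynamics of this kind on networks of bounded degree, with rates switched by a finite Markov chain. In one state of the chain the rates are bounded below, and $b$ has a Lipschitz and uniformly nonzero effect on every agent. We assume either that the network has polynomial growth and this state is exponentially ergodic, or that the mutation rate in this state exceeds a constant determined by the degree and the mutation bias. Then, for every irreducible generator, the smallest invariant measure at $b'$ dominates the largest one at every $b<b'$. Hence the switched dynamic is ergodic for all but countably many $b$. If the types are symmetric at $b=0$, any $b>0$ eventually makes the favored type the more likely one for every agent, from every initial condition. An example on a tree shows that exceptional values of $b$ can occur.
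\end{abstract}

\section{Introduction}

The replicator-mutator dynamic of Nowak, Komarova, and Niyogi \cite{NKN} describes agents who gain from behaving alike and who occasionally change behavior at random. With two types, it has two stable points when mutations are rare and one when they are frequent. Vlasic \cite{V} let a Markov chain switch the mutation rate between these regimes, and asked whether the long-run behavior still depends on the initial condition. He found that switching pushes the population toward one particular type when the two off-diagonal payoffs differ. When they are equal, the population stays on the side where it starts.

For a single frequency the mechanism is simple. The chain eventually makes a very long stay at the high mutation rate, and this carries every orbit close to the stable point of that regime. If the payoffs differ, that point lies inside one of the two basins of the other regime. This happens for every generator, so the second recurrent interval proposed in \cite{V} for certain generators is in fact left almost surely. See \cite{BHS} for related ergodic theorems in finite dimension.

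The question is harder when the nodes of the network are the agents themselves, and each responds only to its neighbors \cite{Bl,El}. Bistability can then be very robust. By Toom's stability theorem \cite{To,SST}, the synchronous north-east-center majority rule on $\mathbb Z^2$ has two invariant measures under all sufficiently rare mutations, however biased. Thus coexistence fills an open region of parameters, in contrast with the phase rule of equilibrium systems \cite{BG}. Gray \cite{Gr} proved a stability theorem in continuous time. Moreover, a long stay at a high mutation rate no longer erases the past. It leaves a small density of agents who remember it, and selection may amplify this trace before a longer stay arrives.

This paper shows that Markovian switching nevertheless restores the phase rule. The dynamics have two types, are attractive, and live on a network of bounded degree. A parameter $b$, such as a payoff or a mutation bias, favors type $1$. One state of the chain has positive rates that respond nondegenerately to $b$, as specified in Section~\ref{sec:switch}. Two cases are treated:
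\begin{itemize}
\item the network has polynomial growth, as $\mathbb Z^d$ does for every $d$, and that state is exponentially ergodic;
\item the network is arbitrary, and the mutation rate in that state is sufficiently large.
\end{itemize}
In both cases, Theorem~\ref{main} shows that \emph{an arbitrarily small increase of $b$ eventually outweighs any difference in the initial conditions}. Consequently the switched dynamic is ergodic for all but countably many $b$. This holds however rarely and however briefly, on average, the chain visits that state. No reversibility or translation invariance is assumed, and the first case involves no small parameter.

At a point of symmetry between the types, the answer depends on the network. Under polynomial growth, long enough mean stays in the exponentially ergodic state force ergodicity, however rare those stays are (Theorem~\ref{slow}). For the majority rule on a directed tree, only the mean mutation rate matters (Theorem~\ref{tree}).

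The main step, Theorem~\ref{overtake}, concerns the ergodic state alone. After a time $T$, an increase of $b$ by $e^{-cT}$ lets the all-zero population overtake the all-one population. The comparison holds for increasing functions of any number of agents. Its error per agent is doubly exponentially small in $T$ in the first case, and zero in the second. The usual coupling gives only an exponentially small error, which is not enough, because the next longer stay may take an exponentially long time to arrive.

Lastly, the closest earlier work is on temporal disorder in physics. Fiore, de Oliveira, and Hoyos \cite{FOH} argued, by mean-field analysis and simulation, that rare long spells destroy the bistable phase of certain contact processes with an absorbing state. Symmetric systems were studied by similar methods in \cite{MG}. We know of no earlier rigorous result of the present kind. The theorem of Aizenman and Wehr \cite{AW} is a spatial analogue, for equilibrium systems in dimension at most two. Our comparison of influences follows the idea of Aizenman and Grimmett \cite{AG}, and trading a small change of parameter for a change of model is in the spirit of \cite{DGRS}. Space-time blocks were used for exponentially ergodic attractive systems by Crawford and De Roeck \cite{CR}.

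\subsection{Preliminary on Spin Systems}

A network is a graph with a finite or countable set $V$ of agents and degrees at most $\Delta\ge1$. Write $B(S,R)$ for the set of agents within distance $R$ of $S$, and put $v(R)=\sup_x|B(x,R)|$. The network has \textbf{polynomial growth} of order $d>0$ if $v(R)\le C(1+R)^d$.

Configurations $\eta\in\{0,1\}^V$ are ordered coordinatewise, with extremes $\zero$ and $\one$. The words increasing and decreasing are meant in the weak sense. The configuration $\eta^{S\to z}$ equals $z$ on $S$ and $\eta$ elsewhere. For continuous $f$, put
$$
\nabla_xf(\eta)=f(\eta^{x\to1})-f(\eta^{x\to0}),\qquad \tn f=\sum_x\|\nabla_xf\|_\infty,\qquad \mathcal D=\{f:\tn f<\infty\}.
$$

\begin{de}
An \textbf{attractive spin system} is given by rates $c^+(x,\eta),c^-(x,\eta)\in[0,M]$, at which agent $x$ turns to type $1$ and to type $0$. The rates depend only on the types of the neighbors of $x$, with $c^+$ increasing and $c^-$ decreasing in $\eta$. Its semigroup $P_t$ has generator
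$$
\mathcal Lf(\eta)=\sum_x\big[(1-\eta(x))c^+(x,\eta)-\eta(x)c^-(x,\eta)\big]\nabla_xf(\eta).
$$
\end{de}

An agent may ignore some of its neighbors, so directed networks are included. We use the usual graphical construction. Each agent receives \textbf{marks} at the times of an independent Poisson process of rate $2M$. A mark carries a uniform sign and a uniform number $u\in[0,M]$. A $+$ mark sets the agent to $1$ if $u\le c^+(x,\eta)$, and a $-$ mark sets it to $0$ if $u\le c^-(x,\eta)$. This couples all initial conditions and preserves their order.

Call a mark \textbf{active} if its success depends on $\eta$. A \textbf{backward path} from $y$ in a given time interval is a walk $y=y_0,\dots,y_m$, with $m\ge0$, that has active marks at $y_0,\dots,y_{m-1}$ at decreasing times in the interval. Let $\mathcal A(y)$ be the set of agents on such paths. Changing marks or initial types outside $\mathcal A(y)$ changes neither $\mathcal A(y)$ nor the final type of $y$.

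In an interval of length $t$, the expected number of backward paths of length $m$ from $y$ is at most
\begin{equation}\label{paths}
(2M\Delta t)^m/m!,\quad\text{which is at most }e^{-m}\text{ when }m\ge2e^2M\Delta t.
\end{equation}
Since $\tn{P_tf}\le\sup_yE|\mathcal A(y)|\cdot\tn f$, it follows that
\begin{equation}\label{cone}
\tn{P_tf}\le e^{2M\Delta t}\tn f,\qquad\text{and}\qquad \tn{P_tf}\le C(1+t)^d\tn f\ \text{ under polynomial growth.}
\end{equation}
These bounds allow every mark to be active, so they remain valid when the rates change in time.

Finally, $\mathcal D$ lies in the domain of the generator \cite[Theorem I.3.9]{Li}. For two systems and $f\in\mathcal D$, this gives Duhamel's formula
\begin{equation}\label{duhamel}
P'_Tf-P_Tf=\int_0^TP'_s(\mathcal L'-\mathcal L)P_{T-s}f\,ds .
\end{equation}

\section{Results}

\subsection{Selection-Mutation Dynamic on a Network}

The examples of interest have rates
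\begin{equation}\label{model}
c^+(x,\eta)=s_b^+(x,\eta)+\mu\phi_b,\qquad c^-(x,\eta)=s_b^-(x,\eta)+\mu(1-\phi_b).
\end{equation}
Here $s_b^\pm\in[0,1]$ describes selection, $\mu$ is the mutation rate, and $\phi_b$ is the probability that a mutation produces type $1$.

In the first example, neighbors play a coordination game. Matching pays $1$. A mismatch pays $\frac12+b$ to the agent of type $1$ and $\frac12-b$ to the agent of type $0$. Let $\Pi_z$ be the total payoff that an agent would earn as type $z$. The logit rule \cite{Bl} with intensity $\Lambda>0$ is
$$
s_b^+=1-s_b^-=\big(1+e^{-\Lambda(\Pi_1-\Pi_0)}\big)^{-1},\qquad \phi_b=\tfrac12 .
$$
In the second example, agents follow a majority rule and the mutations are biased, with $\phi_b=(1+b)/2$. Toom's rule is the case where an agent of $\mathbb Z^2$ copies its north and east neighbors when they agree. In both examples $|b|<\frac12$.

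\subsection{Markovian Switching of the Rates}\label{sec:switch}

Let $r(t)$ be an irreducible Markov chain on a finite set $\{1,2,\dots\}$, independent of the marks. It has generator $Q$ and stationary distribution $\pi$. As in \cite{V}, state $2$ is the one with frequent mutations. Let $q$ be the rate of leaving it.

For each state $i$ and each $b$ in an open interval $J$, take an attractive spin system with rates $c^\pm_{i,b}\le M$. The switched dynamic $Y(t)=(\eta_t,r(t))$ uses the rates $c^\pm_{r(t),b}$ at time $t$. Its expectation is written $E^b_{\eta,i}$. The rates need not have the form \eqref{model}. The standing assumptions are the following.
\begin{itemize}
\item[(H1)] In every state, $c^+_{i,b}$ is increasing in $b$ and $c^-_{i,b}$ is decreasing in $b$.
\item[(H2)] For some $\epsilon>0$, the rates in state $2$ are at least $\epsilon$, and they are $M$-Lipschitz in $b$. For every $x$ and all $b<b'$, there are a configuration $\eta$ and a sign with $|c^\pm_{2,b'}(x,\eta)-c^\pm_{2,b}(x,\eta)|\ge\epsilon(b'-b)$.
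\end{itemize}
Both examples satisfy these assumptions if $\mu>0$ in state $2$ and no agent is isolated.

Let $P^b_t$ be the semigroup of state $2$. Let $D_b(t)$ be the supremum over $x$ of the probability that, in state $2$, the processes started from $\zero$ and $\one$ differ at $x$ at time $t$. The two cases are:
\begin{itemize}
\item[(A)] The network has polynomial growth, and state $2$ is \textbf{exponentially ergodic}: for each $b\in J$ there are $C,\gamma>0$ with $D_b(t)\le Ce^{-\gamma t}$.
\item[(B)] The rates of state $2$ have the form \eqref{model}, with $\kappa\le\phi_b\le1-\kappa$ for some $\kappa>0$, and $\mu\ge\mu^*(\Delta,\kappa)$. The constant $\mu^*$ is fixed in Lemma~\ref{blocks}.
\end{itemize}

Run a stationary two-sided chain, and start the agents from $\one$ at time $-t$. The configuration at time $0$ decreases with $t$, so the law of $Y(0)$ converges to an invariant measure $\overline\nu_b$. Starting from $\zero$ gives $\underline\nu_b$. Both measures increase with $b$, by (H1).

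Call $f(\eta,i)$ increasing if every $f(\cdot,i)$ is an increasing element of $\mathcal D$, and put $\tn f=\max_i\tn{f(\cdot,i)}$. Restart the agents from $\zero$ and $\one$ at time $t/2$, when the chain is nearly stationary. This shows that, for increasing $f$,
\begin{equation}\label{sandwich}
\underline\nu_b(f)\le\liminf_{t\to\infty}E^b_{\eta,i}f(Y(t))\le\limsup_{t\to\infty}E^b_{\eta,i}f(Y(t))\le\overline\nu_b(f).
\end{equation}
The switched dynamic is \textbf{ergodic} if its law converges weakly to one invariant measure from every initial condition. Let $\underline\rho_x(b)$ and $\overline\rho_x(b)$ be the probabilities of $\eta(x)=1$ under $\underline\nu_b$ and $\overline\nu_b$. These measures are coupled monotonically, so ergodicity holds exactly when $\underline\rho_x(b)=\overline\rho_x(b)$ for all $x$.

\section{Long-Run Behavior}

The proof moves the initial condition continuously from $\zero$ up to $\one$, while moving the parameter from $b'$ down to $b$. The gain is the total influence of the initial types on a final outcome. The loss is at least a multiple of the total influence of the types at later times. The task is to show that the first is small \emph{relative to} the second, whatever the outcome.

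\subsection{General Behavior}

In this subsection, fix an attractive spin system with rates in $[\epsilon,M]$. The first lemma says that the type of one agent can be changed at bounded cost, even when the final types of all the others are prescribed.

\begin{lemma}\label{energy}
There is $K=K(\Delta,\epsilon,M)\ge1$ with the following property. Let $\eta$ and $\eta'$ agree off $x$, let $z\in\{0,1\}$, and let $f\ge0$ be continuous. Then
\begin{equation}\label{fe1}
E_\eta f(\eta_1^{x\to z})\le K\,E_{\eta'}\big[f(\eta_1);\ \eta_1(x)=z\big].
\end{equation}
If $f$ does not depend on the type of $x$, then also
\begin{equation}\label{fe2}
E_\eta f(\eta_1)\le K\,E_{\eta'}\big[f(\eta_1);\ \text{no mark at $x$ in }(0,1]\big].
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat finite $V$. The general case follows by freezing the agents outside a finite set and letting that set grow.

A trajectory $\sigma$ on $[0,1]$ with a given start is described by the flip times of each agent. With respect to Lebesgue measure on these times, its law has density $w=\prod_yw_y$, where
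$$
w_y(\sigma)=\exp\Big(-\int_0^1c(y,\sigma_s)\,ds\Big)\prod_{s:\ y\text{ flips at }s}c(y,\sigma_{s-}).
$$
Here $c(y,\cdot)$ is the rate at which $y$ leaves its current type. Put $\lambda=\epsilon/M$.

\emph{Step 1: the number of flips.} Condition on the final configuration, and let $n_y$ be the number of flips of $y$. Choose $y$ for which the conditional mean of $n_y$ is largest, and call this finite mean $m$. Let $k_j$ be the number of flips by neighbors of $y$ between the $j$th and $(j+1)$st flips of $y$. Deleting these two flips of $y$ gives a trajectory $\sigma^j$ with the same endpoints, and
$$
\lambda^{k_j}w(\sigma)\le C_0\,w(\sigma^j),\qquad C_0=M^2e^{(\Delta+1)M}.
$$
The pair $(\sigma,j)$ is recovered from $\sigma^j$ and the two deleted times, which range over a set of measure less than $1$. Hence the conditional mean of $\sum_j\lambda^{k_j}$ is at most $C_0$.

At least $n_y-1-\frac1{2\Delta}\sum_{y'\sim y}n_{y'}$ indices $j$ have $k_j\le2\Delta$. Therefore $\lambda^{2\Delta}(m/2-1)\le C_0$, that is,
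$$
m\le m^*:=2+2C_0\lambda^{-2\Delta}.
$$

\emph{Step 2: changing the trajectory of $x$.} Write a trajectory as $(\alpha,\sigma)$, where $\alpha$ is the trajectory of $x$, including its initial type, and $\sigma$ now describes the other agents. Put $w^*=\prod_{y\ne x}w_y$. Let $F(\sigma)$ count the flips by neighbors of $x$. For any $\alpha$ and $\alpha'$,
$$
w^*(\alpha',\sigma)\ge e^{-\Delta M}\lambda^{F(\sigma)}w^*(\alpha,\sigma).
$$
For fixed $\sigma$, the factor $w_x(\cdot,\sigma)$ is a probability density on the trajectories $\alpha$ that start from $\eta(x)$. Multiply by it and integrate over $\alpha$. Then integrate over the $\sigma$ that end at a given $\zeta\in\{0,1\}^{V\setminus\{x\}}$. Step 1 and Jensen's inequality give, for every $\alpha'$,
\begin{equation}\label{frozen}
\int_{\sigma_1=\zeta}w^*(\alpha',\sigma)\,d\sigma\ \ge\ e^{-\Delta M}\lambda^{\Delta m^*}\Pr{}_\eta(\eta_1=\zeta\text{ off }x).
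\end{equation}

If $\alpha'\equiv\eta'(x)$, the left side is the probability of reaching $\zeta$ from $\eta'$, given that $x$ has no mark. That condition has probability $e^{-2M}$, which proves \eqref{fe2}.

For \eqref{fe1}, use the trajectories $\alpha'$ from $\eta'(x)$ to $z$ with at most one flip. They have total measure $1$, and they satisfy $w_x(\alpha',\sigma)\ge\min(1,\epsilon)e^{-M}$. Integrating \eqref{frozen} over them finishes the proof.
\end{proof}

Two consequences will be used. Let $s\ge1$, and let $\tilde\eta_s$ be $\eta_s$ with the types on a fixed finite set $S$ overwritten by fixed values. Iterating \eqref{fe1} and using the Markov property gives, for any initial law,
\begin{equation}\label{overwrite}
Ef(\tilde\eta_s)\le K^{|S|}Ef(\eta_s).
\end{equation}
Summing \eqref{fe1} over $z$ gives
\begin{equation}\label{harnack}
P_1f(\eta)\le KP_1f(\eta')\qquad\text{if $\eta$ and $\eta'$ differ at one agent.}
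\end{equation}

Now fix a time $T\ge2$, an increasing $g\in\mathcal D$, and any initial law. Define the \textbf{influences}
$$
g_s=P_{T-s}g,\qquad I_x(s)=E\,\nabla_xg_s(\eta_s)\ge0,\qquad I(s)=\sum_xI_x(s).
$$
The next lemma bounds from below the effect of changing the rates.

\begin{lemma}\label{gain}
Let $\mathcal Ef=\sum_xh_x\nabla_xf$. Suppose that the functions $h_x\ge0$ are uniformly bounded, that $h_x$ depends only on the types in $B(x,1)$, and that $\max h_x\ge\delta$ for every $x$. Then
$$
\int_0^TE\,\mathcal Eg_s(\eta_s)\,ds\ \ge\ \delta K^{-2\Delta-3}\int_2^TI(s)\,ds .
$$
\end{lemma}

\begin{proof}
The integrand on the left is nonnegative. Take $1\le s\le T-1$ and a configuration $\xi$. The processes started from $\xi^{x\to1}$ and $\xi^{x\to0}$ stay ordered, and they keep their types at $x$ if $x$ has no mark. Hence, by \eqref{fe2},
$$
\nabla_xg_s(\xi)\ge E_{\xi^{x\to0}}\big[\nabla_xg_{s+1}(\eta_1);\ \text{no mark at }x\text{ in }(0,1]\big]\ge K^{-1}P_1\nabla_xg_{s+1}(\xi).
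$$
Let $\tilde\eta_s$ be $\eta_s$ overwritten on $B(x,1)$ by a pattern that maximizes $h_x$. By \eqref{overwrite}, the last display, and \eqref{harnack},
\begin{align*}
E\big[(h_x\nabla_xg_s)(\eta_s)\big]&\ge\delta K^{-\Delta-1}E\,\nabla_xg_s(\tilde\eta_s)\\
&\ge\delta K^{-2\Delta-3}E\,P_1\nabla_xg_{s+1}(\eta_s)=\delta K^{-2\Delta-3}I_x(s+1).
\end{align*}
Sum over $x$ and integrate over $s$.
\end{proof}

To bound the initial influence, we locate the places where memory can pass through a time interval. Fix an integer $R\ge0$. In a given interval, call $y$ \textbf{good} if $\mathcal A(y)\subset B(y,R)$ and the processes started from $\zero$ and $\one$ at the beginning agree at $y$ at the end. Otherwise call $y$ \textbf{bad}.

Whether $y$ is good is determined by the marks of $B(y,R)$ in that interval. If $y$ is good, these marks also determine its final type, whatever the initial configuration.

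\begin{de}
Put $N=3v(3R+1)$. The system satisfies the \textbf{block condition} with parameters $L\ge2$, $R$, and $\beta\in(0,1]$ if there is $p$ with
$$
N^4K^{\beta N}p\le\tfrac12
$$
such that, in an interval of any length $\ell\in[L,L+1]$, every agent is bad with probability at most $p$.
\end{de}

\begin{lemma}\label{blocks}
In case (A), every $b_0\in J$ lies in an open interval $J_0\subset J$ such that all convex combinations of the rates $c_{2,b}$, $b\in J_0$, satisfy the block condition with common parameters.

In case (B), for a suitable $\mu^*(\Delta,\kappa)$, the same holds with $J_0=J$ and $\beta=1$, after all these rates are divided by $\mu$.
\end{lemma}

\begin{proof}
In case (A), take $R=\lceil2e^2M\Delta(L+1)\rceil$. The rates in question differ from $c_{2,b_0}$ by at most $M|J_0|$. By \eqref{paths}, \eqref{cone} and \eqref{duhamel}, an agent is bad with probability at most
$$
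p=e^{-R}+Ce^{-\gamma L}+2(L+1)Me^{2M\Delta(L+1)}|J_0|,
$$
where $C$ and $\gamma$ belong to $b_0$. The number $N$ grows polynomially in $L$. Choose $L$ large, and then $J_0$ short, so that $N^4p\le\frac14$. Finally choose $\beta$ with $K^{\beta N}\le2$.

In case (B), assume $\mu\ge1$. The divided rates lie in $[\kappa,2]$, so $K$ depends only on $\Delta$ and $\kappa$. Take $R=0$, so that $N\le3(\Delta+1)$. Active marks arrive at rate at most $2/\mu$. Marks that succeed in every configuration arrive at rate at least $1$. An agent with no mark of the first kind and some mark of the second kind is good. Thus we may take $p=2(L+1)/\mu+e^{-L}$. Choose $L$, and then $\mu^*$, so that $N^4K^Np\le\frac12$.
\end{proof}

The following proposition is the core of the argument. A change of one initial type can survive only along a cluster of bad agents. A Peierls estimate gains a factor for each unit of the cluster's space-time volume. Reproducing its last cross-section by \eqref{overwrite} costs a factor for each unit of that cross-section, and this cost may be far larger than the gain. We therefore stop when the cross-section is a small fraction of the accumulated volume. This can fail only if the cluster grows exponentially.

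\begin{prop}\label{influence}
Assume the block condition, and let $n=\lfloor T/(2L+2)\rfloor\ge1$. For every initial law and every increasing $g\in\mathcal D$,
$$
I(0)\le2^{2-n}\int_2^TI(s)\,ds+2^{1-e^{\beta n}}e^{2M\Delta T}\tn g .
$$
If $\beta=1$, the last term may be omitted.
\end{prop}

\begin{proof}
Fix $\ell\in[L,L+1]$, and call $((k-1)\ell,k\ell]$ slab $k$. Let $\omega$ denote the marks.

\emph{Step 1: the cluster of an agent $x$.} Put $\Gamma_0=\{x\}$. Given $\Gamma_{k-1}$, start with $\Gamma_k=\emptyset$ and look for an agent that is
\begin{center}
bad in slab $k$, within distance $3R+1$ of $\Gamma_{k-1}\cup\Gamma_k$, and outside $B(\Gamma_k,2R)$.
\end{center}
Add the first such agent, in a fixed enumeration of $V$, to $\Gamma_k$. Repeat until none remains. Put
$$
Z_k=B(\Gamma_k,2R),\qquad W_k=|\Gamma_1|+\dots+|\Gamma_k|.
$$
When the procedure ends,
\begin{equation}\label{closed}
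\text{every agent that is bad in slab $k$ and within $3R+1$ of $\Gamma_{k-1}\cup\Gamma_k$ lies in $Z_k$.}
\end{equation}

Join $(y,j)$ and $(y',j')$ in $V\times\mathbb Z$ when $\operatorname{dist}(y,y')\le3R+1$ and $|j-j'|\le1$. This graph has degrees at most $N$. By traversing a spanning tree, it has at most $N^{2W}$ connected sets of $W+1$ vertices that contain a given vertex.

The selected pairs $(y,j)$, $y\in\Gamma_j$, form a connected set. The $R$-balls of the agents selected in one slab are disjoint. Hence any $W$ prescribed pairs that can be selected together, with $j\ge1$, are all bad with probability at most $p^W$. Since $(N^2p)^W\to0$, the procedure ends almost surely.

\emph{Step 2: changes inside the cluster stay inside.} Let $U$ be the union over $1\le j\le k$ of $B(\Gamma_j,R)\times(\text{slab }j)$. Let $\omega'$ equal $\omega$ outside $U$. Take two processes, driven by $\omega$ and $\omega'$, whose initial configurations agree off $x$. We claim that they agree off $Z_j$ at time $j\ell$, for all $j\le k$.

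This holds for $j=0$. Assume it for $j-1$, and take $y\notin Z_j$. The marks of $B(y,R)$ in slab $j$ are unchanged, so the claim holds at $y$ if $y$ is good.

Suppose that $y$ is bad. It suffices to show that $\mathcal A(y)$, computed from $\omega$ in slab $j$, misses $Z_{j-1}\cup B(\Gamma_j,R)$. Otherwise some backward path $y=y_0,\dots,y_m$ ends within $2R$ of $\Gamma_{j-1}\cup\Gamma_j$. Let $l$ be the first index with $\operatorname{dist}(y_l,y_m)\le R+1$.

All of $y_0,\dots,y_l$ are bad. For $l=0$ this is the assumption on $y$. For $l>0$, each of them has a backward path to $y_m$, which is at distance more than $R$. By \eqref{closed}, $y_l\in Z_j$. Again by \eqref{closed}, a bad neighbor of an agent of $Z_j$ lies in $Z_j$. Going back along the path gives $y\in Z_j$, a contradiction.

\emph{Step 3: stopping.} Let $\eta^1$ and $\eta^0$ be driven by $\omega$ from $\eta_0^{x\to1}$ and $\eta_0^{x\to0}$. Then
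$$
X_k=g_{k\ell}(\eta^1_{k\ell})-g_{k\ell}(\eta^0_{k\ell}),\qquad0\le k\le2n,
$$
is a bounded martingale with mean $I_x(0)$. Let $\tau$ be the first $k\in[n,2n]$ with $|\Gamma_k|\le\beta W_k$, and put $\tau=\infty$ if there is none. This is a stopping time, so
\begin{equation}\label{stop}
I_x(0)=\sum_{k=n}^{2n}E[X_k;\ \tau=k]+E[X_{2n};\ \tau=\infty].
\end{equation}
By Step 2, $X_k=0$ if $\Gamma_k$ is empty. Otherwise $\Gamma_1,\dots,\Gamma_k$ are all nonempty, and $W_k\ge k$.

\emph{Step 4: the stopped terms.} Fix a possible value $\Gamma$ of $(\Gamma_1,\dots,\Gamma_k)$ for which $\tau=k$ and $\Gamma_k\ne\emptyset$. It determines $U$, $Z=Z_k$ and $W=W_k$, and $|Z|\le N\beta W$.

Obtain $\omega'$ by resampling the marks in the deterministic set $U$, and let $\eta'$ be driven by $\omega'$ from $\eta_0$. If the cluster equals $\Gamma$, Step 2 and the monotonicity of $g_{k\ell}$ give
$$
X_k\le g_{k\ell}\big((\eta'_{k\ell})^{Z\to1}\big)-g_{k\ell}\big((\eta'_{k\ell})^{Z\to0}\big).
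$$
The right side is nonnegative. It is independent of the event that all pairs in $\Gamma$ are bad, since that event depends only on the marks of $\omega$ in $U$. Also, $\eta'$ has the law of the original process. Write the right side as a sum of $|Z|$ single-agent differences and apply \eqref{overwrite}. This yields
$$
E[X_k;\ \text{cluster}=\Gamma]\le p^WK^{\beta NW}\sum_{y\in Z}I_y(k\ell).
$$

Now fix $y$, $k$ and $W$, and count the pairs $(x,\Gamma)$ with $y\in Z$. Adding the vertex $(y,k+1)$ gives a connected set of $W+2$ vertices, and this set determines $(x,\Gamma)$. So there are at most $N^{2W+2}\le N^{4W}$ such pairs. Therefore
$$
\sum_xE[X_k;\ \tau=k]\le I(k\ell)\sum_{W\ge n}\big(N^4K^{\beta N}p\big)^W\le2^{1-n}I(k\ell).
$$

\emph{Step 5: the remaining term.} If $\beta=1$, then $\tau=n$ always. In general, $\tau=\infty$ forces $W_n\ge1$ and $W_{k-1}<(1-\beta)W_k$ for $n<k\le2n$. Hence $W_{2n}\ge e^{\beta n}$.

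By Step 2, $X_{2n}\le\sum_{y\in Z_{2n}}\|\nabla_yg_{2n\ell}\|_\infty$. The same count and \eqref{cone} give
$$
\sum_xE[X_{2n};\ \tau=\infty]\le\tn{g_{2n\ell}}\sum_{W\ge e^{\beta n}}(N^4p)^W\le2^{1-e^{\beta n}}e^{2M\Delta T}\tn g .
$$

Sum \eqref{stop} over $x$, and integrate over $\ell\in[L,L+1]$. There are $n+1\le2n$ values of $k$, and each satisfies $\int_L^{L+1}I(k\ell)\,d\ell\le\frac1n\int_2^TI(s)\,ds$. The proposition follows.
\end{proof}

\subsection{The Inequality Case}

We now compare two unequal parameters, first during a single stay in state $2$.

\begin{thm}\label{overtake}
Assume (H1), (H2), and either (A) or (B). Let $J_0$ be as in Lemma~\ref{blocks}. There are $c>0$ and $T_0$ such that
$$
P^b_Tg(\one)\le P^{b'}_Tg(\zero)+\exp(-e^{cT})\,\tn g
$$
for all $T\ge T_0$, all $b,b'\in J_0$ with $b'-b\ge e^{-cT}$, and all increasing $g\in\mathcal D$. In case (B) the error term may be omitted, so the two laws are stochastically ordered.
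\end{thm}

\begin{proof}
In case (B), first divide the rates of state $2$ by $\mu$. This changes the unit of time and the constants in (H2), and so affects only $c$ and $T_0$.

Let $\mathcal L^b$ be the generator of state $2$. The operator $\mathcal E=\mathcal L^{b'}-\mathcal L^b$ has coefficients
$$
h_x(\eta)=(1-\eta(x))(c^+_{2,b'}-c^+_{2,b})(x,\eta)+\eta(x)(c^-_{2,b}-c^-_{2,b'})(x,\eta).
$$
By (H1) and (H2), it satisfies the assumptions of Lemma~\ref{gain} with $\delta=\epsilon(b'-b)$.

For $\theta\in[0,1]$, let $P_t^{(\theta)}$ have generator $\mathcal L^{b'}-\theta\mathcal E$. This system is attractive and satisfies the block condition. Formula \eqref{duhamel} shows that $P_t^{(\theta)}$ is strongly continuous in $\theta$, and then that
\begin{equation}\label{deriv}
\frac d{d\theta}P^{(\theta)}_Tg=-\int_0^TP^{(\theta)}_s\,\mathcal E\,P^{(\theta)}_{T-s}g\,ds
\end{equation}
in the supremum norm.

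Start this system from the product measure of density $\theta$, and put $\Phi(\theta)=Eg(\eta_T)$. Then $\Phi(0)=P_T^{b'}g(\zero)$ and $\Phi(1)=P^b_Tg(\one)$. For $f\in\mathcal D$, the derivative in $\theta$ of the product expectation of $f$ is the expectation of $\sum_x\nabla_xf$. Together with \eqref{deriv}, Lemma~\ref{gain} and Proposition~\ref{influence}, this gives
\begin{align*}
\Phi'(\theta)&=I(0)-\int_0^TE\,\mathcal Eg_s(\eta_s)\,ds\\
&\le\big(2^{2-n}-\delta K^{-2\Delta-3}\big)\int_2^TI(s)\,ds+2^{1-e^{\beta n}}e^{2M\Delta T}\tn g .
\end{align*}
Take $0<c<\min(\log2,\beta)/(2L+2)$. For large $T$ the first bracket is negative, and the last term is at most $\exp(-e^{cT})\tn g$. In case (B) that term is absent. Integrating over $\theta$ proves the theorem.
\end{proof}

The chain supplies long stays in state $2$. Put $c_0=\min_i\Pr(r(1)=2\mid r(0)=i)>0$. Cutting $[0,t]$ into intervals of length $T+1$ shows that, from any initial state,
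\begin{equation}\label{stay}
\Pr\big(r\text{ spends no interval of length $T$ within $[0,t]$ in state }2\big)\le\exp\Big(-c_0e^{-qT}\Big\lfloor\frac t{T+1}\Big\rfloor\Big).
\end{equation}
This leads to the main result.

\begin{thm}\label{main}
Assume (H1), (H2), and either (A) or (B). For every irreducible generator $Q$, the following hold.
\begin{enumerate}
\item[(i)] Every $b_0\in J$ has a neighborhood $J_0$ and constants $a>0$ and $t_0$ such that
$$
E^b_{\one,i}f(Y(t))\le E^{b'}_{\zero,i}f(Y(t))+e^{-t^a}\tn f
$$
for all $t\ge t_0$, all $b,b'\in J_0$ with $b'-b\ge t^{-a}$, all $i$, and all increasing $f$. In case (B), $J_0=J$ and the constants depend only on $\Delta,\epsilon,M,\kappa,\mu,Q$.
\item[(ii)] For all $b<b'$ in $J$ and all increasing $f$, $\ \overline\nu_b(f)\le\underline\nu_{b'}(f)$.
\item[(iii)] The switched dynamic is ergodic for all but countably many $b\in J$.
\item[(iv)] For almost every $b\in J$ there is $a>0$ such that, for each $x$, the processes started from $\zero$ and $\one$ differ at $x$ at time $t$ with probability $O(t^{-a})$.
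\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $J_0$ and $c$ from Theorem~\ref{overtake}. Put $T=(\log t)/(2q)$, and fix $0<a<\min(c/(2q),1/2)$. Then $b'-b\ge t^{-a}$ implies $b'-b\ge e^{-cT}$.

Condition on the path of $r$, and let $P^b_{s,t}$ be the resulting transition operators. Suppose that $r=2$ on $[s,s+T]\subset[0,t]$. Put
$$
g=P^b_{s+T,t}f(\cdot,r(t)),\qquad g'=P^{b'}_{s+T,t}f(\cdot,r(t)).
$$
Both functions are increasing, and $g\le g'$ by (H1). By Theorem~\ref{overtake},
\begin{align*}
P^b_{0,s}P^b_Tg(\one)\le P_T^bg(\one)&\le P_T^{b'}g(\zero)+\exp(-t^{c/2q})\tn g\\
&\le P^{b'}_{0,s}P^{b'}_Tg'(\zero)+\exp(-t^{c/2q})\tn g .
\end{align*}
This compares the two conditional expectations of $f(Y(t))$. In case (A), $\tn g\le C(1+t)^d\tn f$ by \eqref{cone}. In case (B) there is no error term.

If there is no such stay, the two conditional expectations differ by at most $\tn f$. By \eqref{stay}, this has probability at most $\exp(-c_0t^{-1/2}\lfloor t/(T+1)\rfloor)$. For large $t$, the two errors add up to at most $e^{-t^a}\tn f$.

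(ii) Choose $b_0\in(b,b')$, and choose $b_1<b_2$ in $J_0\cap(b,b')$. Average (i) over $i$ with weights $\pi_i$, and let $t\to\infty$. Then
$$
\overline\nu_b(f)\le\overline\nu_{b_1}(f)\le\underline\nu_{b_2}(f)\le\underline\nu_{b'}(f).
$$

(iii) By (ii), $\underline\rho_x(b)\le\overline\rho_x(b)\le\underline\rho_x(b+)$. So ergodicity can fail only where one of the countably many increasing functions $\underline\rho_x$ jumps.

(iv) At almost every $b$, all the functions $\underline\rho_x$ are differentiable. Start the chain from $\pi$, and apply (i) to the pairs $(b,b+t^{-a})$ and $(b-t^{-a},b)$. At every time, the mean of $\eta_t(x)$ is at most $\underline\rho_x$ when the agents start from $\zero$, and at least $\underline\rho_x$ when they start from $\one$. Hence the probability of disagreement is at most
$$
\underline\rho_x(b+t^{-a})-\underline\rho_x(b-t^{-a})+2e^{-t^a}=O(t^{-a}).
$$
Starting the chain from $i$ multiplies this bound by at most $1/\pi_i$.
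\end{proof}

Call the types \textbf{symmetric} at $0\in J$ if $c^+_{i,0}(x,\eta)=c^-_{i,0}(x,\one-\eta)$ for all $i$, $x$ and $\eta$. Both examples have this property. The next corollary is the network form of the selection observed in \cite{V}. It has no exceptional values of $b$.

\begin{cor}\label{select}
Under the assumptions of Theorem~\ref{main}, suppose that the types are symmetric at $0$. For every $b>0$ in $J$ there are $\delta>0$ and $t_1$ such that
$$
E^b_{\eta,i}\,\eta_t(x)\ge\tfrac12+\delta\qquad\text{for all }t\ge t_1\text{ and all }x,\eta,i .
$$
In case (B), $\delta$ and $t_1$ depend only on $b,\Delta,\epsilon,M,\kappa,\mu,Q$, and not on the size or shape of the network.
\end{cor}

\begin{proof}
By (H1), we may assume that $b$ lies in the interval $J_0$ around $0$. Symmetry and monotonicity give $E^0_{\one,i}\eta_t(x)\ge\frac12$.

Take $g(\eta)=\eta(x)$ and $T=3$. For $2\le s\le3$ we have $\nabla_xg_s\ge e^{-2M}$, since $x$ may receive no further mark. So \eqref{deriv} and Lemma~\ref{gain}, with a deterministic initial condition, give
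$$
P_3^{b/2}g-P_3^0g\ge\delta_1:=\tfrac12\epsilon bK^{-2\Delta-3}e^{-2M}.
$$
For $t\ge4$, the chain is in state $2$ throughout $[t-3,t]$ with probability at least $c_0e^{-3q}$. Together with (H1), this gives
$$
E^{b/2}_{\one,i}\eta_t(x)\ge\tfrac12+c_0e^{-3q}\delta_1 .
$$
Now apply Theorem~\ref{main}(i) to the pair $(b/2,b)$, and use $\eta\ge\zero$.
\end{proof}

\begin{re}
In case (A), the construction of $J_0$ uses exponential ergodicity only at $b_0$. If this is known at a single value, Theorem~\ref{main} therefore holds on an interval around that value. An example is the logit rule on $\mathbb Z^d$ with $\mu=0$ and a switched intensity $\Lambda$, which is the Ising Glauber dynamics with a switched temperature. At $b_0=0$ it is exponentially ergodic at every temperature above the critical one \cite{ABF,MO}. So any such temperature may serve as state $2$.
\end{re}

\subsection{The Case of Equality}

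Theorem~\ref{main} does not decide what happens at a prescribed value of $b$, such as a point of symmetry. On a network of polynomial growth, the trace left by a long stay can be amplified only polynomially fast. If long stays are not too unlikely, the trace is lost.

\begin{thm}\label{slow}
Suppose that the network has polynomial growth of order $d$, and that $D_b(t)\le Ce^{-\gamma t}$. If $q<\gamma/d$, then the switched dynamic is ergodic at $b$, whatever the rates of entering state $2$.
\end{thm}

\begin{proof}
Choose $\alpha$ with $d/\gamma<\alpha<1/q$, and put $T=\alpha\log t$. By \eqref{stay}, with probability tending to $1$ the chain spends some interval $[s,s+T]\subset[0,t]$ in state $2$. Condition on such a path.

At time $s+T$, the processes from $\zero$ and $\one$ differ at each agent with probability at most $D_b(T)$. By \eqref{cone}, they differ at $x$ at time $t$ with probability at most
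$$
C(1+t)^dD_b(T)=O(t^{d-\alpha\gamma}).
$$
This tends to $0$, so $\overline\rho_x(b)=\underline\rho_x(b)$.
\end{proof}

On a tree the amplification is exponential, and the outcome is different. Consider the rooted tree in which every agent has three children. At rate $1$, each agent adopts the majority type of its children. Mutations are as in \eqref{model}, with $\phi_b=(1+b)/2$. The chain has two states with mutation rates $\mu_1$ and $\mu_2$. Put $\bar\mu=\pi_1\mu_1+\pi_2\mu_2$.

\begin{thm}\label{tree}
At $b=0$, this dynamic is ergodic if and only if $\bar\mu\ge\frac12$. In particular, the exceptional set in Theorem~\ref{main}(iii) can be nonempty in case (B).
\end{thm}

\begin{proof}
Start from $\one$ with a stationary chain, and condition on $r$. At each time, the three children of an agent have independent types with a common law. Also $c^++c^-=1+\mu_{r(t)}$. Hence $m(t)=2E[\eta_t(x)\mid r]-1$ solves
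\begin{equation}\label{ode}
\dot m=\tfrac12m(1-m^2)+\mu_{r(t)}(b-m),\qquad m(0)=1 .
\end{equation}
At $b=0$ the solution is positive, and the process started from $\zero$ gives $-m$. So the probability of disagreement at an agent is $E\,m(t)$.

The function $y=m^{-2}$ solves $\dot y=1-(1-2\mu_{r(t)})y$. Put $S_t=\int_0^t(1-2\mu_{r(s)})\,ds$. The chain is reversible, so $y(t)$ has the law of
$$
e^{-S_t}+\int_0^te^{-S_s}\,ds .
$$
If $\bar\mu<\frac12$, then $S_t/t$ has a positive limit. The displayed quantity then has a finite limit almost surely, and $E\,m(t)$ does not tend to $0$.

If $\bar\mu\ge\frac12$, then $S$ at the successive entrances to state $1$ is a random walk with nonpositive mean. Thus $\liminf S_t<\infty$ almost surely. Since $S$ is Lipschitz, the integral diverges, and $E\,m(t)\to0$.

For the last assertion, take $\mu_1<\frac12$, $\mu_2\ge\mu^*(4,\frac14)$, and $\pi_2$ small.
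\end{proof}

\begin{re}
Theorem~\ref{main} fails for periodic switching. Replace $\mu_{r(t)}$ in \eqref{ode} by a periodic step function with mean less than $\frac12$; its largest value may be arbitrarily high. At $b=0$, the period map fixes $0$ with derivative greater than $1$. For small $m_0>0$ it therefore sends $m_0$ above $m_0$, and $-m_0$ below $-m_0$. These strict inequalities persist for small $|b|$. So the populations started from $\zero$ and $\one$ stay apart for a whole interval of $b$. The unbounded holding times of the Markov chain are what remove this interval.
\end{re}

\section{Conclusions}

The distinction in \cite{V} between unequal and equal payoffs has a counterpart for locally interacting agents. Under (H1), (H2), and either (A) or (B), the initial condition can affect the limiting law for at most countably many values of the parameter. This is true for every irreducible generator. The generator can still matter at a prescribed value, as Theorem~\ref{tree} shows.

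Several questions remain open. We have not shown that an exceptional value occurs in case (A); the natural candidate is Toom's rule with unbiased mutations and large $q$. For that rule we also do not know whether every $b\ne0$ is ergodic, although Corollary~\ref{select} identifies the favored type when the high mutation rate is large enough. Finally, attractiveness is used throughout, so games with three or more unordered types would require a different argument.

\end{document}
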